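# Optimal Calibration under Covariate Shift with Few Unlabeled Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster that is calibrated on its training distribution need not stay calibrated when the covariates shift. Park et al. (2020) bound the target calibration error by a weighted classification error plus the error of a source-discriminator. The first term does not vanish when labels are noisy, and the second is limited by the amount of unlabeled target data. We prove a bound that has no noise floor and that multiplies the discriminator's estimation error by the squared width of the forecaster's bins. Consider $n$ labeled source examples, $m$ unlabeled target examples, a fixed number $K$ of classes, and importance weights at most $U$ from a class of polynomial size. With no assumption on the labeling distribution, we obtain a deterministic forecaster with squared calibration error
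$$\tilde O\Big(U/n+(U/n)^{2/(K+1)}(m+1)^{-(K-1)/(K+1)}\Big).$$
We prove a matching lower bound, and we also determine the cost of preserving the accuracy of a given classifier.

## 1 Introduction

Predicted probabilities are most needed where a model is least reliable, such as at a new hospital or in a new environment. Labels from such a *target distribution* $q$ are usually unavailable, and even unlabeled examples may be scarce. Calibration must then rely on labeled data from a *source distribution* $p$.

Park et al. (2020) approach this problem by training a *source-discriminator* $\hat g$, which gives an estimate $\hat w=1/\hat g-1$ of the importance weight $w=q/p$. Their main theorem states that if $w,\hat w\le U$, then the squared target calibration error of a forecaster $\hat f$ satisfies
$$\mathrm{CE}_q(\hat f)\le \mathbb E_p\big[\|\hat f(x)-\mathbf y\|^2(\hat w(x)+\tfrac12)\big]+(1+U)^4\,\mathcal E(\hat g),\tag{1}$$
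where $\mathcal E(\hat g)$ is the excess squared loss of the discriminator.

This bound has two limitations. Its first term is at least half the Bayes risk on the source, so it cannot certify small calibration error when labels are noisy. In addition, it *adds* the discriminator error, which is of order at least $1/m$ in the worst case, however many labels we have. Multicalibration avoids the second limitation by calibrating for every candidate weight at once. However, it makes no use of the target examples, and its optimal squared error for binary labels is $\tilde\Theta(n^{-2/3})$ (Collina et al., 2026).

We show that one can do polynomially better than both approaches. We first learn a score and a binning such that the score is nearly unbiased in each bin under every candidate weight. The discriminator is used only to average the score within each bin. Since the score varies little in a bin, mistakes of the discriminator are damped by the bin width. For binary labels and constant $U$, ignoring logarithms, the guarantees compare as follows.

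| Approach | Squared calibration error | At $m=n^{2/3}$ |
|---|---|---|
| Bound (1), noisy labels | does not vanish | $1$ |
| Bounds additive in the weight error | at best $1/n+1/m$ | $n^{-2/3}$ |
| Optimal multicalibration | $n^{-2/3}$ | $n^{-2/3}$ |
| This paper (optimal) | $1/n+n^{-2/3}(m+1)^{-1/3}$ | $n^{-8/9}$ |

We contribute (i) a bound on the target calibration error that holds for every forecaster and discriminator (Section 4), (ii) an algorithm with finite-sample guarantees on calibration and classification error, allowing misspecified and unbounded true weights (Section 5), and (iii) a lower bound that determines the trade-off between labeled and unlabeled examples up to logarithmic factors (Section 6).

## 2 Related Work

**Calibration.** Multicalibration (Hébert-Johnson et al., 2018) requires calibration under each weighting in a class. Collina et al. (2026) determine its sample complexity; see also Lu et al. (2026a) for vector-valued predictions. These results correspond to our endpoint $m=0$, where the exponent is not new. Our lower bound follows the plan of Collina et al., which is to force accurate predictions and then decode hidden signs. We must additionally hide the weighting from the target sample, and decode perturbations much smaller than the prediction accuracy.

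Our algorithm also builds on earlier ideas. Averaging a learned score within bins is due to Kumar et al. (2019). Lu et al. (2026b) combine it with residual tests and a residual decomposition like ours to obtain calibrated multiaccuracy on a single distribution. Choosing forecasts by a fixed point goes back to Kakade and Foster (2004) and Vovk et al. (2005); see also Farina and Perdomo (2026).

From Noarov and Roth (2026) we take confidence sets at atoms, a partition defined by a sorted sample, and one random seed per block. They round a randomized predictor after learning it, and obtain error $\tilde O(\sqrt{\log|\Xi|/n})$ on a family $\Xi$ of tests. Squared calibration error calls for a variance-sensitive guarantee, which we obtain by learning one block at a time.

**Domain adaptation.** Importance weights can be estimated by a discriminator (Bickel et al., 2007). Besides Park et al. (2020), they have been used for calibration by Pampari and Ermon (2020) and Wang et al. (2020). Gupta et al. (2020) prove finite-sample calibration with known weights and asymptotic calibration with consistently estimated weights. Kim et al. (2022) and Ye and Li (2026) transfer multicalibration guarantees to targets that are not observed in training.

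Doubly robust methods multiply the weight error by the error of a model of the labels (Yang et al., 2022; Lee and Ma, 2025). Our second factor is a bin width chosen by the learner, so it can be small even when the labeling distribution cannot be learned. To our knowledge, the optimal joint dependence of the calibration error on $n$ and $m$ was not previously known.

## 3 Problem Formulation

**Calibration and classification error.** Let $\mathcal X$ be a standard Borel space, which we identify with a Borel subset of $\mathbb R$. Let $\Delta\subset\mathbb R^K$ be the probability simplex, where $K\ge2$, and let $\mathbf y\in\Delta$ be the one-hot label. Norms are Euclidean, so $\Delta$ has diameter $\sqrt2$. For a forecaster $f:\mathcal X\to\Delta$, put $c(x)=\mathbb E_q[\mathbf y\mid f(x)]$ and
$$\mathrm{CE}_q(f)=\mathbb E_q\|f-c\|^2,\qquad \mathrm{ECE}_q(f)=\mathbb E_q\|f-c\|,\qquad R_q(f)=\mathbb E_q\|f-\mathbf y\|^2 .$$
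We have $\mathrm{ECE}_q^2\le \mathrm{CE}_q$. Our upper bounds concern $\mathrm{CE}_q$, and the matching lower bound holds even for $\mathrm{ECE}_q^2$.

**Calibration with covariate shift.** The source and target share an arbitrary labeling distribution $\eta(x)=\mathbb E[\mathbf y\mid x]$. We observe $n$ labeled examples from $p$ and $m$ unlabeled examples from $q$, all independent. Since a calibrated forecaster can be uninformative, we are also given a finite nonempty class $\mathcal F$ of reference forecasters, such as a trained network at a grid of temperatures. We seek $\hat f$ for which both $\mathrm{CE}_q(\hat f)$ and $R_q(\hat f)-\min_{f\in\mathcal F}R_q(f)$ are small.

An expectation without a subscript is over the training data and the learner's randomness. The letter $C$ denotes absolute constants, and $0/0=0$.

## 4 Upper Bound on the Target Calibration Error

We first bound the effect of using a wrong weight, then show how accurately the weight can be learned, and finally derive the bound.

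### 4.1 Assumptions

We assume that $w=dq/dp$ exists, but not that it is bounded. Fix $U\ge1$. A discriminator $g':\mathcal X\to[1/(1+U),1]$ corresponds to the weight $u=1/g'-1\in[0,U]$. We let $\mathcal W$ be the set of weights given by a finite nonempty class of such discriminators, and write
$$D(u)=\mathbb E_p\big(\sqrt u-\sqrt w\big)^2,\qquad D^*=\min_{u\in\mathcal W}D(u),\qquad L=\log\big(e|\mathcal F||\mathcal W|\big).$$
Thus $D^*$ is the approximation error of the class. We denote a minimizer by $u^*$, which is unknown to the learner. Weights need not be normalized.

### 4.2 Importance Weighting

Let $\beta=\beta(x)$ be any measurable function, which we regard as the bin of $x$. For a bounded vector-valued residual $r(x,\mathbf y)$ and an integrable weight $u\ge0$, define
$$\mathrm{Bias}_u(r)=\left(\mathbb E_p\,\frac{\|\mathbb E_p[ur\mid\beta]\|^2}{\mathbb E_p[u\mid\beta]}\right)^{1/2}.$$
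This is a seminorm in $r$, and $\mathrm{Bias}_w(r)^2=\mathbb E_q\|\mathbb E_q[r\mid\beta]\|^2$. We claim that if $\|r\|\le\rho$, then
$$|\mathrm{Bias}_w(r)-\mathrm{Bias}_u(r)|\le3\rho\sqrt{D(u)}.\tag{2}$$

To prove this, condition on $\beta$ and write $\mathbb E'$ for the conditional expectation under $p$. Put $|s|_2=(\mathbb E's^2)^{1/2}$ and $T(s)=\mathbb E'[s^2r]/|s|_2$. Let $\{s,t\}=\{\sqrt w,\sqrt u\}$, ordered so that $|s|_2\ge|t|_2$. If $|t|_2>0$, then
$$\|T(s)-T(t)\|\le\rho\,\frac{|s-t|_2\,|s+t|_2}{|s|_2}+\rho\,|t|_2^2\left(\frac1{|t|_2}-\frac1{|s|_2}\right)\le3\rho\,|s-t|_2 .$$
The first step uses Cauchy–Schwarz, and the second uses $|s+t|_2\le2|s|_2$ and $|s|_2-|t|_2\le|s-t|_2$. If $|t|_2=0$, the same bound follows from $\|T(s)\|\le\rho|s|_2$. Taking the $L^2$ norm over $\beta$ proves (2).

The right side of (2) does not involve $U$, and it scales with the size of the residual.

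### 4.3 Source-Discriminators

The quantity $D$ is controlled by the discriminator error in (1). Let $g=1/(1+w)$ and $\bar p=(p+q)/2$, so that $dp=2g\,d\bar p$ and $\mathcal E(\hat g)=\mathbb E_{\bar p}(\hat g-g)^2$. Then
$$D(\hat w)\le\mathbb E_p|w-\hat w|=2\,\mathbb E_{\bar p}\frac{|g-\hat g|}{\hat g}\le2(1+U)\sqrt{\mathcal E(\hat g)}.$$

We get a better rate by selecting the discriminator for $D$ directly. We show that $n$ source covariates and $m$ target covariates yield $\hat w:\mathcal X\to[0,U]$ with
$$\mathbb E\,D(\hat w)\le64D^*+CL\left(\frac1{m+1}+\frac Un\right).\tag{3}$$
For $m=0$, take $\hat w=0$, which has $D(\hat w)=1$. For $m\ge1$, we adapt the tests of Baraud and Birgé (2018) to two samples.

Given $u,u'\in\mathcal W$, put
$$s=\tfrac12(\sqrt u+\sqrt{u'}),\qquad\delta=\tfrac12(\sqrt{u'}-\sqrt u),\qquad\psi=\delta/s\in[-1,1],\qquad z=\sqrt w-s.$$
Then $D(u)=\mathbb E_p(z+\delta)^2$ and $D(u')=\mathbb E_p(z-\delta)^2$. Let $T(u,u')$ be the target sample mean of $\psi$ minus the source sample mean of $\psi s^2$. Note that $T(u',u)=-T(u,u')$. We choose $\hat w\in\mathcal W$ to minimize $\max_{u'}T(\hat w,u')$.

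Since $z^2\le\frac38(z+\delta)^2+\frac34(z-\delta)^2$, we have
$$\mathbb E\,T(u,u')=\mathbb E_p[2\delta z+\psi z^2]\ge\tfrac12\big(D(u)-D(u')\big)-\mathbb E_pz^2\ge\tfrac18D(u)-\tfrac54D(u').$$
For the variance, observe that
$$\mathbb E_q\psi^2\le2\,\mathbb E_p[\delta^2+z^2]=D(u)+D(u'),\qquad \mathbb E_p[\psi^2s^4]\le U\,\mathbb E_p\delta^2\le U\big(D(u)+D(u')\big).$$
With $b=1/m+U/n$, the statistic $T(u,u')$ therefore has variance at most $b(D(u)+D(u'))$, and its centered summands are bounded by $2b$. Apply Bernstein's inequality, the bound $\sqrt{2btv}\le v/16+8bt$, and a union bound. With probability at least $1-|\mathcal W|^2e^{-t}$, all pairs satisfy
$$T(u,u')\ge\tfrac1{16}D(u)-2D(u')-10bt.$$
On this event, the definition of $\hat w$ and antisymmetry give
$$\tfrac1{16}D(\hat w)-2D^*-10bt\le T(\hat w,u^*)\le\max_{u'}T(u^*,u')\le2D^*+10bt.$$
Integrating the tail proves (3).

### 4.4 Main Result

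If $\hat f$ is a function of $\beta$, then Jensen's inequality gives $\mathrm{CE}_q(\hat f)\le\mathrm{Bias}_w(\mathbf y-\hat f)^2$. Introduce an auxiliary *score* $a(x)$ and split $\mathbf y-\hat f=(\mathbf y-a)+(a-\hat f)$. Applying (2) to the two parts, with a different weight for each, proves the following.

**Theorem 1.** *Let $\hat f,a:\mathcal X\to\Delta$ satisfy $\|a-\hat f\|\le h$, and let $\hat f$ be a function of $\beta$. For all integrable weights $u,\hat w\ge0$,*
$$\sqrt{\mathrm{CE}_q(\hat f)}\le\underbrace{\mathrm{Bias}_u(\mathbf y-a)+\mathrm{Bias}_{\hat w}(a-\hat f)}_{\text{source biases}}+\underbrace{3h\sqrt{D(\hat w)}}_{\text{discriminator error}}+\underbrace{3\sqrt{2D(u)}}_{\text{approximation error}}.\tag{4}$$

The choice $a=\beta=\hat f$, $h=0$, $u=\hat w$ gives a direct counterpart of (1). In that case (4) is an equality for *every* forecaster once $\hat w=w$, whereas equality in (1) also requires $\hat f=\mathbf y$. The two bounds measure discriminator error differently, so they are not ordered on every instance.

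The improvement in rate comes from taking $u\ne\hat w$. If the score has small bias for all weights in $\mathcal W$, we may set $u=u^*$ without knowing it. The error of the learned discriminator then appears only through $h^2D(\hat w)$.

## 5 Algorithm

We now make both source biases in (4) small. Fix a width $h\in(0,1]$ and a weight $\hat w:\mathcal X\to[0,U]$. Let $n\ge16$, and form three disjoint samples of $k=\lfloor n/3\rfloor$ source examples. The first two determine $a$ and $\beta$, and the third determines $\hat f$.

Let $V\subset\Delta$ be an $h/4$-net, which by a volume bound can be taken of size $B\le(9/h)^{K-1}$. For $a\in\Delta$, let $\phi(a)$ be the distribution on $V$ with $\phi_v(a)\propto(h/2-\|a-v\|)_+$. It is continuous in $a$. The bin $\beta(x)\in V$ will lie in the support of $\phi(a(x))$, so that
$$\|a(x)-\beta(x)\|\le h/2.\tag{5}$$

### 5.1 Learning the Score

Let $\Xi$ be a finite family of bounded measurable *tests* $\xi:\mathcal X\times V\to\mathbb R^K$ that contains zero. We construct fixed functions $a$ and $\beta$ such that
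$$\tau:=\max_{\xi\in\Xi}\mathbb E_p\big[\langle\xi(x,\beta(x)),\mathbf y-a(x)\rangle-\|\xi(x,\beta(x))\|^2\big]\quad\text{satisfies}\quad\mathbb E\tau\le\frac{C\log k\,\log(e|\Xi|)}{k}.\tag{6}$$
For any $a$ and $\beta$ we have $0\le\tau\le1/2$.

**Blocks.** The distinct covariates of the first sample divide the line into finitely many *blocks*: the sampled points themselves, and the open intervals that remain. Suppose block $A$ contains $N_A$ examples of this sample. If $N_A=0$, let $\mathcal C_A=\Delta$. Otherwise, let $\mathcal C_A$ consist of the points of $\Delta$ within $(1+\sqrt{2\log k})/\sqrt{N_A}$ of the mean label in $A$. Write $\delta_A$ for the diameter of $\mathcal C_A$, and set $\nu=k/2$ and $\Lambda=56\log k$.

With probability at least $1-2/k$, every block satisfies
$$\eta(x)\in\mathcal C_A\ \text{ for }x\in A,\qquad\nu\,p(A)\,\delta_A^2\le\Lambda.\tag{7}$$

For the first property, condition on the covariates. The mean of $N$ labels at one point has expected distance at most $N^{-1/2}$ from $\eta$. By McDiarmid's inequality, the distance exceeds $N^{-1/2}+t$ with probability at most $e^{-Nt^2}$. A union bound over at most $k$ points gives failure probability at most $1/k$.

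For the second, generate the covariates by applying the quantile function of $p$ to uniform variables. A block then corresponds to an interval of length $p(A)$. Cut $(0,1)$ into cells of length $16\log k/k$, discarding any remainder. By a Chernoff bound, all cells contain at least $8\log k$ points, except with probability at most $1/k$. An interval of length $p(A)$ contains at least $kp(A)/(16\log k)-2$ cells, so $kp(A)\le2N_A+32\log k$. Together with $\delta_A^2\le2$ and $N_A\delta_A^2\le8+16\log k$, this gives (7).

**The sweep.** Draw $N\sim\mathrm{Poisson}(\nu)$ and keep the first $N$ examples of the second sample. If $N>k$, which has probability at most $2/k$, return a constant $a=\beta\in V$. Otherwise, set $\kappa=1/(4\Lambda)$ and give each test an initial weight $Z_\xi=1$. Process the blocks from left to right, doing the following on block $A$.

1. Let $\zeta_\xi(x,v)$ be the projection of $\xi(x,v)$ onto the ball of radius $\delta_A$ about zero. Define
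$$F_x(a)=\sum_{\xi\in\Xi}Z_\xi\sum_{v\in V}\phi_v(a)\,\zeta_\xi(x,v).$$
2. For each $x\in A$, choose $a(x)\in\mathcal C_A$ such that
$$\langle F_x(a(x)),\,z-a(x)\rangle\le0\qquad\text{for all }z\in\mathcal C_A.\tag{8}$$
3. Draw one uniform seed $\omega_A\in(0,1)$. For each $x\in A$, let $\beta(x)$ be the $\omega_A$-quantile of $\phi(a(x))$ in a fixed ordering of $V$.
4. Now read the kept examples that lie in $A$. Multiply $Z_\xi$ by $Q_\xi=\exp\big(\kappa\sum_{i:x_i\in A}\ell_\xi(x_i,\mathbf y_i)\big)$, where
$$\ell_\xi=\langle\zeta_\xi,\mathbf y-a\rangle-\tfrac12\|\zeta_\xi\|^2,\qquad\zeta_\xi=\zeta_\xi(x,\beta(x)).$$

Any fixed point of $a\mapsto\mathrm{Proj}_{\mathcal C_A}(a+F_x(a))$ satisfies (8), and one exists by Brouwer's theorem. The map is continuous in $a$ and measurable in $x$ and the data, so the Kuratowski–Ryll-Nardzewski theorem provides a measurable choice. Once the seeds and the successive weights are stored, $a$ and $\beta$ are deterministic functions.

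**Proof of (6).** Condition on a first sample satisfying (7). We analyze the sweep with an unlimited supply of examples, which agrees with the actual sweep when $N\le k$. The kept examples in different blocks then form independent Poisson processes. For a block $A$, put
$$G_\xi=\nu\,\mathbb E_p[\mathbf 1_A\langle\zeta_\xi,\eta-a\rangle],\qquad H_\xi=\nu\,\mathbb E_p[\mathbf 1_A\|\zeta_\xi\|^2].$$

Since $\|\zeta_\xi\|\le\sqrt2$, we have $\ell_\xi^2\le\frac92\|\zeta_\xi\|^2\le9$. As $\kappa\le1/18$, it follows that
$$e^{\pm\kappa\ell_\xi}-1\le\pm\kappa\ell_\xi+\kappa^2\ell_\xi^2\le\pm\kappa\ell_\xi+\tfrac\kappa4\|\zeta_\xi\|^2.$$
Let $\mathbb E'$ condition on the earlier blocks and on $\omega_A$. The Poisson formula $\mathbb E'Q_\xi^{\pm1}=\exp(\nu\,\mathbb E_p[\mathbf 1_A(e^{\pm\kappa\ell_\xi}-1)])$ yields
$$\mathbb E'Q_\xi\le e^{\kappa G_\xi-\kappa H_\xi/4},\qquad\mathbb E'Q_\xi^{-1}\le e^{-\kappa(G_\xi-H_\xi)}.\tag{9}$$

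By (7) and Cauchy–Schwarz, $H_\xi\le\Lambda$ and $G_\xi^2\le\Lambda H_\xi$. Hence $|\kappa G_\xi|\le1/4$ and $\kappa H_\xi/4\ge(\kappa G_\xi)^2$. Using $e^{t-t^2}\le1+t$ for $t\ge-1/2$, we get $\mathbb E'Q_\xi\le1+\kappa G_\xi$. Averaging over the seed gives
$$\sum_\xi Z_\xi\,\mathbb E_{\omega_A}G_\xi=\nu\,\mathbb E_p\big[\mathbf 1_A\langle F_x(a(x)),\eta(x)-a(x)\rangle\big]\le0,$$
where the inequality follows from (7) and (8). Thus $\sum_\xi Z_\xi$ is a supermartingale over the blocks.

Let $S_\xi$ be the running sum of $G_\xi-H_\xi$. By the second part of (9), $e^{\kappa S_\xi}/Z_\xi$ is also a supermartingale. Since $2e^{\kappa S_\xi/2}\le Z_\xi+e^{\kappa S_\xi}/Z_\xi$, the final values satisfy $\mathbb E\sum_\xi e^{\kappa S_\xi/2}\le|\Xi|$. Jensen's inequality then gives $\mathbb E\max_\xi S_\xi\le8\Lambda\log|\Xi|$.

It remains to undo the projection. For a unit vector $e$ and $x\in A$, the function $t\mapsto t\langle e,\eta(x)-a(x)\rangle-t^2$ decreases on $t\ge\delta_A$. Replacing $\xi$ by $\zeta_\xi$ therefore cannot decrease the expectation in (6), so $\nu\tau\le\max_\xi S_\xi$. The excluded events have total probability at most $4/k$, and $\tau\le1/2$ on them. This proves (6).

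### 5.2 Choosing the Tests

Let $\Theta=\{0\}\cup\{\pm2^{-j}:1\le j\le\lceil\log_2n\rceil\}$. We use the tests
$$\xi(x,v)=\frac{u(x)}U\,\theta_v\qquad\text{and}\qquad\xi(x,v)=\frac{u(x)}{4U}\,(f(x)-v),\tag{10}$$
for all $u\in\mathcal W$, $(\theta_v)_{v\in V}\in(\Theta^K)^V$ and $f\in\mathcal F$. Then $\log|\Xi|\le L+KB\log|\Theta|$, so (6) gives $U\,\mathbb E\tau\le C\alpha_n(h)$, where
$$\alpha_n(h)=\frac{U\log n}{n}\Big(L+K(9/h)^{K-1}\log\log n\Big).$$

Fix $u\in\mathcal W$. Let $\mu_v=\mathbb E_p[u\mathbf 1_{\beta=v}]$ and $r_v=\mathbb E_p[u\mathbf 1_{\beta=v}(\mathbf y-a)]/\mu_v\in[-1,1]^K$. Since $u^2\le Uu$, the first kind of test gives
$$\sum_v\mu_v\big(\langle\theta_v,r_v\rangle-\|\theta_v\|^2\big)\le U\tau.$$
For each coordinate $r$ of $r_v$ with $|r|\ge2/n$, choose the corresponding $\theta\in\Theta$ between $r/4$ and $r/2$. Then $\theta r-\theta^2\ge3r^2/16$. Set all other coordinates to zero. Since $\sum_v\mu_v\le U$, we obtain
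$$\mathrm{Bias}_u(\mathbf y-a)^2=\sum_v\mu_v\|r_v\|^2\le\tfrac{16}3U\tau+\frac{4KU}{n^2}.\tag{11}$$

### 5.3 Weighted Averaging within Bins

Using the third sample, we output $\hat f(x)=\hat c_{\beta(x)}$, where
$$\hat c_v=\frac{\sum_i\hat w(x_i)\mathbf 1_{\beta(x_i)=v}\,a(x_i)}{\sum_i\hat w(x_i)\mathbf 1_{\beta(x_i)=v}},$$
and $\hat c_v=v$ if the denominator vanishes. By (5), $\|\hat f-\beta\|\le h/2$ and $\|\hat f-a\|\le h$.

**Averaging bias.** Condition on $a$ and $\beta$. Now let $\mu_v=\mathbb E_p[\hat w\mathbf 1_{\beta=v}]$, and let $\hat\mu_v$ be its sample version. When $\mu_v>0$, let $c_v$ be the population version of $\hat c_v$. Then
$$\mu_v(\hat c_v-c_v)=\frac1k\sum_i\hat w(x_i)\mathbf 1_{\beta(x_i)=v}\,(a(x_i)-c_v)+(\mu_v-\hat\mu_v)(\hat c_v-c_v).$$
The first term is an average of centered variables, and $\|\hat c_v-c_v\|\le h$. Each of the two terms therefore has second moment at most $h^2U\mu_v/k$. It follows that
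$$\mathbb E\,\mathrm{Bias}_{\hat w}(a-\hat f)^2=\mathbb E\sum_{v:\mu_v>0}\mu_v\|\hat c_v-c_v\|^2\le\frac{4h^2UB}k.\tag{12}$$

**Classification error.** For $f\in\mathcal F$, put $\Gamma=2\langle\mathbf y-a,f-\beta\rangle-\frac12\|f-\beta\|^2$, so that $|\Gamma|\le5$. By (5), $\|a-f\|^2\ge\frac12\|f-\beta\|^2-h^2/4$. Hence
$$\begin{aligned}\|\mathbf y-\hat f\|^2-\|\mathbf y-f\|^2&=2\langle\mathbf y-a,f-\hat f\rangle+\|a-\hat f\|^2-\|a-f\|^2\\&\le\Gamma+2\langle\mathbf y-a,\beta-\hat f\rangle+\tfrac54h^2.\end{aligned}$$
The second kind of test in (10) gives $\mathbb E_p[u^*\Gamma]\le8U\tau$. By Cauchy–Schwarz, $\mathbb E_p|w-u^*|\le2\sqrt{D^*}+D^*$. Finally, $\beta-\hat f$ is a function of $\beta$ with norm at most $h/2$, so by (2),
$$2\,\mathbb E_q\langle\mathbf y-a,\beta-\hat f\rangle\le h\,\mathrm{Bias}_w(\mathbf y-a)\le\tfrac14h^2+2\,\mathrm{Bias}_{u^*}(\mathbf y-a)^2+36D^*.$$
Adding these bounds gives
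$$R_q(\hat f)-R_q(f)\le\tfrac32h^2+8U\tau+2\,\mathrm{Bias}_{u^*}(\mathbf y-a)^2+10\sqrt{D^*}+41D^*.\tag{13}$$

### 5.4 Guarantee

Square (4) with $u=u^*$, and substitute (11) and (12). For the classification error, substitute (11) into (13), where we may assume $D^*\le1$ because $R_q\le2$. This proves the following.

**Theorem 2.** *For every $h\in(0,1]$, $n\ge16$ and fixed $\hat w:\mathcal X\to[0,U]$, the algorithm returns a deterministic forecaster $\hat f$ with*
$$\mathbb E\,\mathrm{CE}_q(\hat f)\le C\alpha_n(h)+36\,h^2D(\hat w)+72\,D^*,\tag{14}$$
$$\mathbb E\,R_q(\hat f)\le\min_{f\in\mathcal F}R_q(f)+2h^2+C\alpha_n(h)+C\sqrt{D^*}.\tag{15}$$

For $n\ge32$, we can spend half of the source examples on learning $\hat w$ as in Section 4.3. Then (15) still holds, and (3) turns (14) into
$$\mathbb E\,\mathrm{CE}_q(\hat f)\le C\left(\alpha_n(h)+\frac{h^2L}{m+1}+D^*\right).\tag{16}$$
When $D^*=0$, the choice $h=\min\{1,(U(m+1)/n)^{1/(K+1)}\}$ gives the rate in the abstract.

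Infinite classes can be handled by a cover. For example, clipped logistic discriminators have weights $u_\theta=\min\{U,e^{\langle\theta,\varphi(x)\rangle}\}$. Suppose $\|\varphi\|\le1$ and $\theta$ lies in a ball of radius $R$ in $\mathbb R^J$. Then $\sqrt{u_\theta}$ is $\sqrt U/2$-Lipschitz in $\theta$. An $n^{-1/2}$-net therefore increases $\sqrt{D^*}$ by at most $\sqrt{U/n}$ and has $\log|\mathcal W|\le J\log(1+2R\sqrt n)$.

## 6 Lower Bound

Let $n^*(\varepsilon,\gamma,m,U)$ be the least $n$ with the following property. For every $\mathcal X$ and all classes $\mathcal W,\mathcal F$ of size at most $1/\varepsilon$, some learner with $n$ labeled source examples and $m$ unlabeled target examples achieves
$$\mathbb E\,\mathrm{CE}_q(\hat f)\le\varepsilon,\qquad\mathbb E\,R_q(\hat f)\le\min_{f\in\mathcal F}R_q(f)+\gamma\tag{17}$$
whenever $w\in\mathcal W$. The value $\gamma=2$ removes the second requirement.

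Throughout this section, assume $U\ge2$, $0<\varepsilon\le(128K)^{-2}$ and $\varepsilon\le\gamma\le2$. Put
$$d=K-1,\qquad s^2=\min\{\gamma,(m+1)\varepsilon\}\ge\varepsilon.$$
From the calibration requirement we use only $\mathbb E\,\mathrm{ECE}_q(\hat f)^2\le\varepsilon$. The forecaster may also randomize at prediction time, in which case expectations under $q$ include that randomness.

### 6.1 Construction

Set
$$M=\max\Big\{1,\Big\lfloor\frac1{2^{14}K^2s}\Big\rfloor\Big\},\qquad h=\frac1{2KM},\qquad t=16\sqrt\varepsilon.$$
If $M\ge2$, then $h\ge2^{13}Ks$. In all cases, $t\le h/4$.

Let $\mathcal Z=\{0,\dots,M-1\}^d$. The source is uniform on $\mathcal Z$ with total mass $2/U$. Its remaining mass is on one extra point with a fixed label. Define $\eta_0(z)\in\Delta$ by $\eta_{0,i}(z)=1/(2K)+hz_i$ for $i\le d$, and let $\mathcal F=\{\eta_0\}$. For hidden signs $\sigma\in\{\pm1\}^{\mathcal Z}$, the labeling distribution is
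$$\eta_\sigma(z)=\eta_0(z)+t\sigma_z(e_1-e_K).$$
All its coordinates are at least $1/(4K)$.

Let $P=4M$, and let $\Psi$ consist of the functions $\sin(2\pi jz_i/P)$ and $\cos(2\pi jz_i/P)$ for $i\le d$ and $1\le j<P$. The possible targets are the uniform distribution $q_0$ on $\mathcal Z$ and
$$q_\psi=\big(1+\rho(\psi-\mathbb E_{q_0}\psi)\big)q_0\quad(\psi\in\Psi),\qquad\rho=\frac1{4\sqrt{m+1}}.$$
Their importance weights are at most $U$ and form a class $\mathcal W$ of size at most $8KM\le1/\varepsilon$.

Fix a learner that satisfies (17) on all these instances. Let $\mathbb E_0$ denote expectation when $\sigma$ is uniform and the target sample is drawn from $q_0$.

### 6.2 The Forecaster Must Resolve the Grid

For $v\in\Delta$, define $\iota(v)\in\mathcal Z$ by letting $\iota_i(v)$ minimize $|v_i-1/(2K)-hj|$ over $0\le j<M$. If $l=z_i-\iota_i(v)\ne0$, then $t\le h/4$ gives
$$\frac{\eta_{\sigma,i}(z)-v_i}{l}\ge\frac{h(|l|-\frac12)-t}{|l|}\ge\frac h4.\tag{18}$$
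Let $\chi=q_0\{\iota(\hat f(z))\ne z\}$. We show that
$$\mathbb E_0\chi\le1/16.\tag{19}$$
This is trivial when $M=1$, so assume $M\ge2$.

**Case $s^2=\gamma$.** We have $R_{q_0}(\hat f)-R_{q_0}(\eta_0)=\mathbb E_{q_0}\|\hat f-\eta_\sigma\|^2-2t^2$. By (18) and $t^2\le256\gamma$, it follows that $\mathbb E_0\chi\le16(\gamma+2t^2)/h^2\le1/16$.

**Case $s^2=(m+1)\varepsilon$.** Here the target sample is too small to rule out any $q_\psi$. Indeed, $q_\psi/q_0\ge1/2$ implies $\mathbb E_{q_\psi}(q_0/q_\psi)^2\le1+2\rho^2$, and $(1+2\rho^2)^m\le2$. The law of the labeled sample does not depend on the target. Changing measure and applying Cauchy–Schwarz thus gives
$$\mathbb E_0\,\mathrm{ECE}_{q_\psi}(\hat f)\le\sqrt{2\varepsilon}.$$

Define $\mathrm{Err}(\psi)=\mathbb E_{q_0}\|\mathbb E_{q_0}[\psi(z)(\mathbf y-\hat f)\mid\hat f]\|$. This is a seminorm in $\psi$, with $\mathrm{Err}(1)=\mathrm{ECE}_{q_0}(\hat f)$ and $\mathrm{Err}(q_\psi/q_0)=\mathrm{ECE}_{q_\psi}(\hat f)$. Hence $\rho\,\mathrm{Err}(\psi)\le\mathrm{ECE}_{q_\psi}(\hat f)+2\,\mathrm{ECE}_{q_0}(\hat f)$, and
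$$\mathbb E_0\,\mathrm{Err}(\psi)\le4\sqrt\varepsilon/\rho=16s\qquad(\psi\in\Psi).\tag{20}$$

Next, consider the kernel
$$\Phi(l)=-\sum_{j=1}^{P-1}\frac{2j}{P^2}\sin\frac{2\pi jl}P.$$
Its coefficients $2j/P^2$ sum to less than one, and $\Phi(0)=0$. For a $P$-th root of unity $\omega\ne1$, we have $\sum_{j=1}^{P-1}j\omega^j=P/(\omega-1)$. Taking imaginary parts shows that $\Phi(l)=\cot(\pi l/P)/P$ for integers $0<|l|<M$. Since $x\cot x\ge\pi/4$ on $(0,\pi/4]$, we get $l\,\Phi(l)\ge1/4$. Together with (18), this gives
$$\frac h{16}\,q_0\{\iota_i(\hat f(z))\ne z_i\}\le\mathbb E_{q_0}\big[\Phi(z_i-\iota_i(\hat f))\,(\mathbf y_i-\hat f_i)\big].$$

By the sine subtraction formula, each sine on the right is a sum of two products. Each product consists of some $\psi\in\Psi$ and a function of $\hat f$ bounded by one, so it contributes at most $\mathrm{Err}(\psi)$ in absolute value. By (20), the right side has $\mathbb E_0$-expectation at most $32s$. Summing over $i$ gives $\mathbb E_0\chi\le512ds/h\le1/16$, which proves (19).

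### 6.3 Decoding the Signs

For $z'\in\mathcal Z$, define
$$S_{z'}=\mathbb E_{q_0}\big[\mathbf 1\{\iota(\hat f(z))=z'\}\,(\hat f_1(z)-\eta_{0,1}(z))\big],$$
which can be computed from $\hat f$ alone. Write $\hat f_1-\eta_{0,1}=(\hat f_1-\eta_{\sigma,1})+t\sigma_z$. Since the events $\{\iota(\hat f)=z'\}$ partition the values of $\hat f$,
$$\sum_{z'}\big|S_{z'}-t\sigma_{z'}/M^d\big|\le\mathrm{ECE}_{q_0}(\hat f)+2t\chi.$$
If we estimate $\sigma_{z'}$ by the sign of $S_{z'}$, the expected fraction of mistakes is therefore at most $\sqrt\varepsilon/t+2\,\mathbb E_0\chi\le3/16$.

On the other hand, consider two sign vectors that differ in one coordinate. The KL divergence between their label distributions at that point is at most the $\chi^2$ divergence, which is at most $32Kt^2$. The KL divergence between the laws of the data is thus at most $64Knt^2/(UM^d)$. If this were at most $1/2$, Pinsker's inequality would force each sign to be estimated wrongly with probability at least $1/4$. We conclude that
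$$n\ge\frac{UM^d}{2^{15}K\varepsilon},\qquad\text{where}\quad M\ge\frac1{2^{15}K^2s}.\tag{21}$$

### 6.4 The Optimal Trade-off

For the matching upper bound, take $h^2=c\min\{\gamma,(m+1)\varepsilon/L\}$ in (15) and (16), where $c$ is a small absolute constant. Both requirements in (17) then hold once $C\alpha_n(h)\le\varepsilon/2$. Since $L\le1+2\log(1/\varepsilon)$, this and (21) prove the following.

**Theorem 3.** *Fix $K\ge2$. For all $U\ge2$, $m\ge0$, $0<\varepsilon\le(128K)^{-2}$ and $\varepsilon\le\gamma\le2$,*
$$n^*(\varepsilon,\gamma,m,U)=\tilde\Theta\left(\frac U\varepsilon\,\min\{\gamma,(m+1)\varepsilon\}^{-(K-1)/2}\right).$$
*The notation hides constants depending on $K$ and, in the upper bound only, powers of $\log(U/\varepsilon)$. The upper bound is attained by deterministic forecasters. The lower bound also holds for randomized forecasters, for $\mathrm{ECE}_q^2$ in place of $\mathrm{CE}_q$, and when the source covariate distribution is known.*

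Up to logarithmic factors, the number of labels needed decreases as $(m+1)^{-(K-1)/2}$ until $m$ reaches $\gamma/\varepsilon$. Beyond that point, more unlabeled data do not help.

**The discriminator term.** In Section 6.1, the fixed weight $\hat w=q_0/p$ has $D(\hat w)\le\rho^2$ for every target in the family. The lower bound therefore also applies to a learner that is handed a discriminator with error $O(1/(m+1))$. In this sense, the trade-off between $\alpha_n(h)$ and $h^2D(\hat w)$ in (14) is optimal up to logarithmic factors.

**The approximation term.** The coefficient of $D^*$ cannot tend to zero with the sample sizes. This follows from a collision argument in the spirit of Ben-David and Urner (2012).

Let $\mathcal W=\{1\}$ and $0<\rho\le1$, and let $p$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$. Draw independent uniform signs $\omega,\sigma_1,\dots,\sigma_N$. Set $w(j,b)=1+\rho b\sigma_j$, and give $(j,b)$ label 1 if $b\sigma_j=\omega$ and label 2 otherwise. Then $D^*\le\rho^2$ and $\mathbb E_q\mathbf y_1=(1+\rho\omega)/2$.

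Fix $n,m$ and let $N\to\infty$. With probability tending to one, no index $j$ occurs twice in the combined sample, and on this event the data are independent of $\omega$. The signs at unobserved indices remain independent and uniform given $\hat f$, so $\mathbb E_q\hat f_1-\mathbb E_p\hat f_1\to0$ in $L^2$. Since $\mathbb E_p\hat f_1$ depends only on $\hat f$, every learner has
$$\mathbb E\,\mathrm{CE}_q(\hat f)\ge\mathbb E\big(\mathbb E_q[\hat f_1-\mathbf y_1]\big)^2\ge\rho^2/4-o(1)$$
on average over these instances.

## 7 Conclusion

The estimation error of a source-discriminator need only affect target calibration through its product with the squared bin width. For a fixed number of classes and discriminator classes of polynomial size, this gives the optimal trade-off between labeled source data, unlabeled target data and classification error, up to logarithmic factors. Our results are statistical: the algorithm searches the discriminator class and solves fixed-point problems, and we make no claim about its running time. Efficient implementations and the sharp dependence on $\log|\mathcal W|$ for much larger classes remain open.
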